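# Bayesian predictions reveal sample size, except in coin-toss models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the prediction of a Bayesian agent reveals how much data the agent has seen. The data follow a Gibbs distribution with $n$ features, and the prior is conjugate. Frongillo, Chen and Kash (2015) conjectured that predictions scored on a single observation can be optimally aggregated exactly when there are more than $n+1$ outcomes. We prove the conjecture for $n=1$, refute it for every $n\ge2$, and find the criterion that replaces it. The obstruction is an explicit class of finite models, in which coins are tossed in turn and an affine function of the earlier results decides whether the next coin is tossed. In these models the prediction does not depend on the sample size. In every other regular exponential family, discrete or continuous, the sample size $N$ leaves a trace of exact order $1/N$ at almost every mean, and aggregation is possible for almost every prior. The coin-toss models are also the only ones whose sequential plug-in predictor is exchangeable.

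## 1. Introduction

### 1.1 Prediction and evidence

Two agents may both predict that a coin lands heads with probability one half, although one has seen no tosses and the other a thousand. A principal who wants to pool the information of several agents must be able to tell such cases apart.

Frongillo, Chen and Kash [10] formalized this problem. Agents with a common conjugate prior receive private samples of unknown sizes. Each agent reports once and is scored against one fresh observation. Optimal aggregation is then possible for Poisson and normal data, but not for categorical data. Conjecture 1 of [10] proposes that counting explains the difference.

**Conjecture.** For an exponential family with $n$ features on an outcome space $\mathcal X$, optimal aggregation with one sample is possible if and only if $|\mathcal X|>n+1$.

We establish a different criterion.

**Claim 1.** *Apart from a null set of priors, one sample suffices for every regular exponential family that is not a coin-toss family. In a coin-toss family, agents with the same expected features make the same prediction, however much data they have seen.*

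Our results have four parts.

**(i)** The conjecture holds for one feature. For every $n\ge2$ it fails (Proposition 3.3 and Example 2).

**(ii)** If the $1/N$ term of the prediction vanishes on a set of means of positive measure, then the family is a coin-toss family (Theorem 4.3). The features are not assumed to be discrete or bounded.

**(iii)** This gives a dichotomy for aggregation in the sense of [10] (Theorem 5.1).

**(iv)** Coin-toss families are also exactly those in which sequential plug-in prediction is exchangeable (Theorem 4.3).

### 1.2 Earlier work

The conjugate priors are those of Diaconis and Ylvisaker [6], who found the posterior mean of the expected features. Komaki [13] showed that the leading departure of a Bayesian prediction from the model is a mean curvature. Evidential neural networks output the parameters of such priors [3], and the identifiability of their sample size parameter has been examined family by family [12]. An exchangeability classification for a different predictor, sequential normalized maximum likelihood, is known for one feature [2].

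Coin-toss families include decomposable graphical models, whose conjugate priors factorize [5]. They are special staged tree models [8], and their polytopes are the $0/1$ case of a construction of Nakajima [14]. The product formula that appears in our proof has the form of a Horn uniformization [8, 11]. Two-way tables with structural zeros that have such a formula were classified in [4].

### 1.3 A feature-based framework

Our view of the principal and some of our terminology come from Díaz-Pachón, Gallegos, Hössjer and Rao [7]. They analyze a Gibbs distribution through the events that its features discern, and through its ability to approach *full knowledge*, a point mass at one world. They also consider a secondary agent who learns about the beliefs of another agent. The principal of [10] is such an agent, but one who sees only predictions.

Our argument resembles their analysis in three places. As in Example 4 of [7], a quadratic feature supplies the confidence that linear features miss. When this quadratic feature vanishes, we show that the model is described by finitely many discernible events. We then identify the model by approaching full knowledge of one world, using binary features as in Theorem 4.1 of [7], and studying the doubt that remains.

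### 1.4 The novelties of this article

The counterexamples in (i) are elementary. That coin-toss families hide the sample size is a familiar calculation with beta priors. The main contribution is the converse: no other family does so, even to first order. This determines the regular exponential families whose mean curvature in [13] vanishes identically, and it replaces the case-by-case results of [10] by a criterion for all regular families.

### 1.5 Organization of article

Section 2 defines beliefs, predictions and aggregation. Section 3 computes the trace of the sample size, and Section 4 classifies the families in which it vanishes. Section 5 applies this to aggregation, and Section 6 contains a discussion. Proofs are in the Supplement.

## 2. Beliefs and aggregation

### 2.1 Gibbs distributions and conjugate beliefs

Let $P_0$ be a probability measure on $\mathcal X$ and let $f:\mathcal X\to\mathbb R^n$, $n\ge1$, be a measurable feature vector. Write $\mathcal Y$ for the support of the law of $f$. After removing a null set, $f(\mathcal X)\subset\mathcal Y$. Outcomes with equal features cannot be discerned by the model, so we count outcomes by $|\mathcal Y|$. Put

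$$K(\lambda)=\log E_{P_0}e^{\lambda\cdot f},\qquad \Lambda=\{\lambda:K(\lambda)<\infty\}.$$

Throughout, the family is minimal and regular: $\mathcal Y$ lies in no affine hyperplane, and $\Lambda$ is open.

We use the following standard facts [1]. The function $K$ is analytic and strictly convex on $\Lambda$, and tends to infinity at its boundary. Its gradient is an analytic diffeomorphism onto the interior $\mathcal M$ of the convex hull of $\mathcal Y$. For $\mu\in\mathcal M$ there are $c>0$ and $c'$ with

$$K(\lambda)-\lambda\cdot\mu\ge c|\lambda|-c'.\tag{1}$$

Let $\lambda(\mu)$ be the inverse of $\nabla K$. The Gibbs distribution $\mathbf Q_\mu$ with expected features $\mu$ has $P_0$-density

$$Q_\mu(y)=e^{\lambda(\mu)\cdot y-K(\lambda(\mu))},\qquad y=f(x).$$

The covariance matrix of $f$ under $\mathbf Q_\mu$ is denoted by $\Sigma_\mu$.

An agent's belief with mean $\mu\in\mathcal M$ and sample size $N>0$ has Lebesgue density

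$$\pi_{\mu,N}(\lambda)=\frac{e^{N(\lambda\cdot\mu-K(\lambda))}}{Z(N\mu,N)},\qquad Z(\nu,N)=\int_\Lambda e^{\lambda\cdot\nu-NK(\lambda)}d\lambda .$$

By (1), $Z$ is finite on the open convex cone $\mathcal U=\{(N\mu,N):\mu\in\mathcal M,\ N>0\}$. It is analytic there, being a Laplace transform. After $k$ observations with feature sum $s$, the prior $(\mu_0,N_0)$ becomes

$$\mu=\frac{N_0\mu_0+s}{N_0+k},\qquad N=N_0+k.\tag{2}$$

The agent's *prediction* of the next outcome has $P_0$-density

$$q_{\mu,N}(y)=\int e^{\lambda\cdot y-K(\lambda)}\pi_{\mu,N}(\lambda)\,d\lambda=\frac{Z(N\mu+y,N+1)}{Z(N\mu,N)}.\tag{3}$$

This is continuous in $y$, so two predictions coincide exactly when their densities agree on $\mathcal Y$.

### 2.2 Optimal aggregation

A report that is scored against one observation is a function of the agent's prediction [10, Lemma 1], and a strictly proper score elicits the whole prediction. The goal of [10] can therefore be stated as follows.

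**Definition 2.1 (Aggregation).** A prior *permits aggregation* if, for any number of agents, the prediction based on their pooled data is a function of their individual predictions. It *permits almost sure aggregation* if one function gives the correct answer with probability one for every choice of the sample sizes. $\square$

It is sufficient that a prediction determine $(k,s)$ in (2), since these quantities add over agents. We read the conjecture as asking that every prior permit aggregation. Remark 2 treats the other reading.

## 3. The trace of the sample size

The linear features reveal $\mu$ and nothing else. This is the identity of [6], and we include a proof that covers the integrability.

**Proposition 3.1.** *Under the prediction (3), $f$ is integrable and has mean $\mu$.*

The sample size first appears through the quadratic feature

$$b_\mu(y)=\tfrac12\Big[(y-\mu)^T\Sigma_\mu^{-1}(y-\mu)-n-(y-\mu)\cdot\nabla_\mu\log\det\Sigma_\mu\Big].\tag{4}$$

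**Proposition 3.2.** *For $y\in\mathcal Y$, the function $(\mu,h)\mapsto\log q_{\mu,1/h}(y)$ extends smoothly to $\mathcal M\times[0,\infty)$, with derivatives jointly continuous in $(\mu,h,y)$. Moreover,*

$$\log q_{\mu,N}(y)=\log Q_\mu(y)+\frac{b_\mu(y)}N+O(N^{-2}).$$

This is the form that the expansion of [13] takes for conjugate priors. We call

$$\mathcal E=\{\mu\in\mathcal M: b_\mu(y)=0\text{ for all }y\in\mathcal Y\}$$

the set of *exceptional means*. It is closed in $\mathcal M$. By (4), it is empty unless $\mathcal Y$ lies on an ellipsoid.

**Example 1 (The circle).** Let $P_0$ be uniform on the unit circle and $f(x)=x$. By symmetry, $q_{0,N}=1$ for all $N$, so $0\in\mathcal E$. If $\mu_0=0$, an agent without data and an agent who has seen two antipodal points make the same prediction. Thus particular priors can fail even when there are infinitely many outcomes. $\square$

With one feature there are no such exceptions.

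**Proposition 3.3.** *If $n=1$ and $|\mathcal Y|\ge3$, the prediction determines $(\mu,N)$. Hence every prior permits aggregation.*

## 4. Coin-toss families

### 4.1 Families that hide the sample size

**Example 2 (Independent coins).** Let $P_0$ be uniform on $\{0,1\}^n$ and $f(x)=x$. Take $\mu_0=(\frac12,\dots,\frac12)$ and $N_0=2$, so that the $n$ biases are independent and uniform.

The first agent predicts the uniform distribution both when it has no data and when it has seen $(0,\dots,0)$ and $(1,\dots,1)$. If a second agent has seen $(1,\dots,1)$, the pooled probability of heads is $2/3$ in the first case and $3/5$ in the second. So this prior does not permit aggregation.

For $n=1$, this and Proposition 3.3 prove the conjecture. For $n\ge2$ we have $2^n>n+1$, and the conjecture is false. $\square$

The example extends to coins that are tossed only under certain conditions.

**Definition 4.1 (Coin-toss family).** Let $Y_0=\mathbb R^0$ be a single point. Given $Y_{j-1}\subset\{0,1\}^{j-1}$, choose an affine function $s_j$ that takes values in $\{0,1\}$ on $Y_{j-1}$ and is not identically zero there. Set

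$$Y_j=\{(y,t):y\in Y_{j-1},\ t\in\{0,1\},\ t\le s_j(y)\}.$$

An image of $Y_n$ under an invertible affine map is a *coin-toss set*. A Gibbs family is a *coin-toss family* if $\mathcal Y$ is a coin-toss set and $f$ is uniform on $\mathcal Y$ under some member of the family. $\square$

In words, coin $j$ is tossed when $s_j=1$, and $y_j=1$ records heads. Invertible affine changes of the features, and replacement of $P_0$ by another member of the family, leave the set of beliefs and their predictions unchanged. We may therefore work with $\mathcal Y=Y_n$.

**Proposition 4.2.** *In a coin-toss family, $q_{\mu,N}=Q_\mu$ for all $\mu$ and $N$. In the coordinates of Definition 4.1,*

$$\mathbf Q_\mu(f=y)=\prod_{j=1}^n\Big(\frac{\mu_j}{s_j(\mu)}\Big)^{y_j}\Big(\frac{s_j(\mu)-\mu_j}{s_j(\mu)}\Big)^{s_j(y)-y_j}.\tag{5}$$

**Example 3.** The choice $s_j=1-y_1-\dots-y_{j-1}$ gives the categorical family, which is the only exception allowed by the conjecture.

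A decomposable graphical model is also a coin-toss family. Order its variables so that the earlier neighbors of each variable form a clique. For each configuration of that clique, generate the variable with its own categorical sequence of coins.

Two bits with features $(x_1,x_2)$ and a baseline odds ratio different from one do not form a coin-toss family, since no member is uniform. Thus the answer depends on $P_0$ as well as on the features. $\square$

### 4.2 Fundamental limits of hiding the sample size

An agent that predicts with $Q_\mu$ and updates by (2) is a *plug-in predictor*. It is exchangeable if, for all $\mu$, $N$ and $y,y'\in\mathcal Y$,

$$Q_\mu(y)\,Q_{(N\mu+y)/(N+1)}(y')=Q_\mu(y')\,Q_{(N\mu+y')/(N+1)}(y).\tag{6}$$

**Theorem 4.3 (Rigidity).** *For a minimal regular Gibbs family, the following are equivalent.*

1. *The set $\mathcal E$ has positive Lebesgue measure.*
2. *The plug-in predictor is exchangeable.*
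3. *$q_{\mu,N}=Q_\mu$ for all $\mu$ and $N$.*
4. *The family is a coin-toss family.*

The proof uses homogeneous coordinates. Call $a=(y,1)$, $y\in\mathcal Y$, a *world*, and let $W\subset\mathbb R^D$ be the set of worlds, where $D=n+1$. For $u=(N\mu,N)\in\mathcal U$ define

$$\Phi(u)=N\big[\lambda(\mu)\cdot\mu-K(\lambda(\mu))\big],\qquad \Psi(u)=n\log N+\log\det\Sigma_\mu .$$

The derivative in the direction $a$ satisfies $\partial_aN=1$ and $\partial_a\mu=(y-\mu)/N$. Hence

$$\partial_a\Phi=\log Q_\mu(y),\qquad \partial_a^2\Phi=\frac{(y-\mu)^T\Sigma_\mu^{-1}(y-\mu)}N,\qquad \partial_a^2\Phi-\partial_a\Psi=\frac{2b_\mu(y)}N.\tag{7}$$

If $b$ vanishes identically, then $\partial_{a'}\partial_a^2\Phi=\partial_{a'}\partial_a\Psi$ is symmetric in $a$ and $a'$. We obtain the linear equations

$$\partial_a^2\partial_{a'}\Phi=\partial_a\partial_{a'}^2\Phi\qquad(a,a'\in W).\tag{8}$$

Call a nonempty set $S\subset W$ *discernible* if its indicator is the restriction of a linear form on $\mathbb R^D$. Its probability is then fixed by the expected features alone. We denote the form by $S(\cdot)$, so that in particular $W(u)=N$.

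**Proposition 4.4.** *If (8) holds on $\mathcal U$, then $W$ is finite. Moreover, there are real numbers $c_S$, indexed by the discernible sets, such that*

$$N\,\mathbf Q_\mu(f=y)=\prod_{S\ni a}S(u)^{c_S}\qquad(a\in W,\ u\in\mathcal U).\tag{9}$$

**Proposition 4.5.** *A finite family that satisfies (9) is a coin-toss family.*

## 5. Secondary learning and aggregation

We return to the principal, who must learn an agent's belief from its prediction. A conjugate prior is usually thought of as a weighted imaginary sample. Accordingly, call $\mu_0\in\mathcal M$ a *sample mean* if it is the feature average of finitely many outcomes. Sample means are dense in $\mathcal M$.

**Theorem 5.1 (Aggregation with one sample).**

1. *In a coin-toss family, no prior whose mean is a sample mean permits aggregation, even almost surely.*
2. *In any other family, $\mathcal E$ is a relatively closed null set. If $\mu_0\notin\mathcal E$, then the prior $(\mu_0,N_0)$ permits almost sure aggregation for almost every $N_0$. If in addition $f$ takes countably many values, it permits aggregation for all but countably many $N_0$.*

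*In particular, on a countable outcome space, some prior centered at a sample mean permits aggregation if and only if the family is not a coin-toss family.*

**Remark 1.** Example 1 shows that the restriction $\mu_0\notin\mathcal E$ cannot simply be dropped. The same symmetry argument applies to a regular hexagon, where the two confounded data sets have positive probability. $\square$

**Remark 2.** The restriction to sample means in Part 1 excludes an arithmetic effect. If $N_0$ is rational, the features are integers, and $\mu_0$ has an irrational coordinate, then the exact value of $\mu$ in (2) already determines $k$. This happens even for categorical data. The conjecture is therefore also false if it is read as asking only for some prior. $\square$

Outside the coin-toss class, recovery need not rely on arithmetic or on knowledge of the prior.

**Proposition 5.2.** *For every compact $\mathcal K\subset\mathcal M\setminus\mathcal E$ there is $N_*$ such that distinct beliefs in $\mathcal K\times[N_*,\infty)$ give distinct predictions. If $f$ is bounded, $N_*$ can be chosen so that the first and second moments of $f$ under the prediction already distinguish them.*

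The moment mechanism given in [10] for Poisson data thus works, in this range, for every bounded family outside the coin-toss class.

## 6. Discussion

### 6.1 Summary

Whether a prediction reveals the amount of evidence behind it is not decided by the number of outcomes. Either the family is a coin-toss family and the prediction is independent of $N$, or the dependence is of exact order $1/N$ at almost every mean. No intermediate behavior occurs.

### 6.2 Extensions

**6.2.1 Evidential learning.** Suppose a network outputs $(\mu,N)$ and is trained with a loss that depends only on its prediction and one label. For coin-toss families the loss is constant in $N$. For all other regular families, the expected log loss of a well-specified model has a unique minimizer within the range of Proposition 5.2.

**6.2.2 Synthetic data.** Suppose an agent repeatedly samples from its fitted Gibbs distribution and adds the result to its data. By Theorem 4.3, the resulting sequence is exchangeable from every starting point exactly for coin-toss families.

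**6.2.3 What is not covered.** Our results concern regular families, the priors of [6], and the one-round individual scores of [10]. For $n\ge2$ we do not characterize the smaller class of families in which every prior, without exception, permits aggregation.

---

# Supplement: Proofs of results

## S1. Proofs of results from Section 3

**Proof of Proposition 3.1.** Translate the features so that $\mu=0$. The belief is then proportional to $e^{-NK}$.

Fix $i$ and a line parallel to the $i$th axis that meets $\Lambda$. Let $g(t)$ be the restriction of $K$ to this line, and let $E_t$ be expectation under the corresponding Gibbs distribution. Then $E_tf_i=g'(t)$. The function $g$ tends to infinity at both ends of its domain, and has a minimum $g_*$ at some $t_*$.

Let $r$ be the larger of the two distances from $t_*$ to a point where $g=g_*+1$. For the corresponding sign, $E_{t_*}e^{\pm rf_i}=e$. Since $E_{t_*}f_i=0$,

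$$E_{t_*}|f_i|=2E_{t_*}(\pm f_i)^+\le 2e/r.$$

The law of $f_i$ increases stochastically with $t$. Hence $E_tf_i^-\le E_{t_*}f_i^-$ for $t\ge t_*$, and $E_tf_i^+\le E_{t_*}f_i^+$ for $t\le t_*$. In both cases $E_t|f_i|\le|g'(t)|+2e/r$.

By convexity, $g(t)-g_*\ge|t-t_*|/r$ when $|t-t_*|\ge r$. Therefore

$$\int E_t|f_i|\,e^{-Ng(t)}dt\le\Big[\frac2N+4e\Big(1+\frac1N\Big)\Big]e^{-Ng_*}.$$

By (1), the right side is integrable over the parallel lines. So $f_i$ is integrable under the prediction. Its mean is zero by Fubini's theorem, because $\int g'e^{-Ng}dt=0$ on each line. $\square$

**Proof of Proposition 3.2.** Let $\bar u=(\mu,1)$ and $\Delta_\mu(\lambda)=K(\lambda)-\lambda\cdot\mu+\Phi(\bar u)$. This function has minimum zero at $\lambda(\mu)$, where its Hessian is $\Sigma_\mu$. Put

$$J(\mu,h)=(2\pi h)^{-n/2}\int e^{-\Delta_\mu(\lambda)/h}d\lambda .$$

Laplace's method shows that $J$ extends smoothly to $h=0$, with $J(\mu,0)=(\det\Sigma_\mu)^{-1/2}$. In detail, work near a fixed mean and split the integral with a smooth cutoff around the minimum.

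By the Morse lemma with parameters, the inner part equals $E\rho(\mu,\sqrt h\,\xi)$, where $\xi$ is standard normal and $\rho$ is smooth and compactly supported in its second argument. This is smooth and even in $\sqrt h$, hence smooth in $h\ge0$. On the outer part, convexity gives $\Delta_\mu\ge c(1+|\lambda|)$ locally uniformly in $\mu$. That part and all its derivatives are exponentially small as $h\to0$.

Now $Z(u)=e^{\Phi(u)}(2\pi/N)^{n/2}J(\mu,1/N)$, and $\Phi$ is homogeneous of degree one. So (3) becomes

$$\log q_{\mu,1/h}(y)=\frac{\Phi(\bar u+ha)-\Phi(\bar u)}h-\frac n2\log(1+h)+\log J\Big(\frac{\mu+hy}{1+h},\frac h{1+h}\Big)-\log J(\mu,h).$$

This has the stated smoothness. Its value at $h=0$ is $\partial_a\Phi(\bar u)=\log Q_\mu(y)$. Its $h$-derivative there is

$$\tfrac12\partial_a^2\Phi(\bar u)-\tfrac n2+(y-\mu)\cdot\nabla_\mu\log J(\mu,0)=b_\mu(y).\qquad\square$$

**Proof of Proposition 3.3.** Let $\pi$ and $\pi'$ be beliefs with different parameters, and let $q$ and $q'$ be their predictions. We have $\log(\pi/\pi')=\alpha+\beta\lambda+\gamma K(\lambda)$ with $(\beta,\gamma)\ne(0,0)$. Hence $\pi-\pi'$ has at most two zeros. Let $r\le2$ be its number of sign changes.

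Take distinct $y_0,\dots,y_r\in\mathcal Y$ and a nonzero sum $\varphi(\lambda)=\sum_jd_je^{\lambda y_j}$ that vanishes at the $r$ sign changes. By Rolle's theorem, such a sum has at most $r$ real zeros counted with multiplicity. Thus $\varphi\cdot(\pi-\pi')$ has constant sign and finitely many zeros. It follows that

$$\sum_jd_j\big(q(y_j)-q'(y_j)\big)=\int\varphi\,e^{-K}(\pi-\pi')\,d\lambda\ne0.\qquad\square$$

## S2. Proofs of results from Section 4

**Proof of Proposition 4.2.** Take $f$ uniform on $Y_n$ under $P_0$. Tossing the coins with biases $p_j\in(0,1)$ gives $y$ the probability

$$\prod_jp_j^{y_j}(1-p_j)^{s_j(y)-y_j}.\tag{10}$$

Its logarithm is affine in $y$, so this is a Gibbs distribution. With $\eta_j=\log(p_j/(1-p_j))$, its parameter $\lambda_j$ equals $\eta_j$ plus a function of $\eta_{j+1},\dots,\eta_n$. Hence $\eta\mapsto\lambda$ is a bijection of $\mathbb R^n$ with Jacobian one.

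The belief is therefore proportional to $\prod_jp_j^{N\mu_j}(1-p_j)^{N(s_j(\mu)-\mu_j)}d\eta$. Under it, the $p_j$ are independent beta variables with means $\mu_j/s_j(\mu)$.

Since (10) is affine in each $p_j$, the prediction is obtained by inserting these means. It is thus a Gibbs distribution, and it has mean $\mu$ by Proposition 3.1. $\square$

**Proof of Proposition 4.4.** Let $\Theta=\Phi+N\log N-N$. It also satisfies (8). Its derivatives of order $k\ge2$ are homogeneous of degree $1-k$. Its Hessian is positive definite, since at a vector $(v,v_0)$ it equals

$$\big[(v-v_0\mu)^T\Sigma_\mu^{-1}(v-v_0\mu)+v_0^2\big]/N.$$

*Step 1: the Hessian.* Choose a basis $a_1,\dots,a_D$ of worlds, and let $u_1,\dots,u_D$ be coordinates in this basis. For nonempty $I\subset\{1,\dots,D\}$, put $\ell_I(u)=\sum_{i\in I}u_i$.

By (8), a derivative $\partial^\alpha\Theta$ is unchanged if one unit of $\alpha$ is moved from an entry that is at least two to another positive entry. It therefore depends only on $|\alpha|$ and the support of $\alpha$. For $k\ge D$ every nonempty support occurs. Möbius inversion then gives unique smooth functions $\gamma_I^{(k)}$, homogeneous of degree $1-k$, with

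$$\partial^\alpha\Theta=\sum_{I\supset\operatorname{supp}\alpha}\gamma_I^{(k)}\qquad(|\alpha|=k).$$

Differentiation and uniqueness give $d\gamma_I^{(D)}=\gamma_I^{(D+1)}d\ell_I$. Euler's identity then gives $(1-D)\gamma_I^{(D)}=\ell_I\gamma_I^{(D+1)}$. Together these show that $\ell_I^{D-1}\gamma_I^{(D)}$ is constant on $\mathcal U$. Write the constant as $(-1)^D(D-2)!\,c_I$.

If $c_I=0$, then $\gamma_I^{(D)}=0$. Otherwise $\ell_I$ has no zero in $\mathcal U$, and it is positive there because $a_1+\dots+a_D\in\mathcal U$. Summing over the $I$ with $c_I\ne0$, we obtain

$$\nabla^2\Theta(u)=\sum_Ic_I\frac{\ell_I\otimes\ell_I}{\ell_I(u)}.\tag{11}$$

Indeed, all derivatives of order $D-2$ of the difference of the two sides vanish. The difference is thus a polynomial that is homogeneous of degree $-1$, so it is zero.

*Step 2: finiteness.* Insert (11) in (8). For all worlds $a$ and $a'$,

$$\sum_Ic_I\frac{\ell_I(a)\ell_I(a')\big(\ell_I(a)-\ell_I(a')\big)}{\ell_I(u)^2}=0.$$

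The functions $\ell_I^{-2}$ are linearly independent, because they have different poles. Taking $a'=a_i$ with $i\in I$ shows that $\ell_I(a)\in\{0,1\}$ whenever $c_I\ne0$.

Each form in (11) therefore belongs to a discernible set $S$, and we rename its coefficient $c_S$. The other discernible sets get $c_S=0$. The forms in (11) span the dual space, because the Hessian is nonsingular. So they separate worlds, and $W$ is finite.

*Step 3: the formula.* Put $m_a(u)=N\mathbf Q_\mu(f=y)=P_0(f=y)e^{\partial_a\Theta(u)}$, so that $\sum_am_a(u)a=u$. Integrating (11) gives $m_a=\kappa_a\prod_{S\ni a}S(u)^{c_S}$ with constants $\kappa_a>0$.

To find the constants we approach full knowledge of a world $x$. The linear form

$$d_x=\sum_{S\not\ni x}S+\sum_{S\ni x}(W-S)$$

counts the discernible sets on which a world differs from $x$. For $v\in\mathcal U$ we have $\sum_ad_x(a)m_a(x+\varepsilon v)=\varepsilon d_x(v)$. Hence, as $\varepsilon\downarrow0$,

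$$m_a(x+\varepsilon v)=O(\varepsilon)\quad(a\ne x),\qquad m_x(x+\varepsilon v)\to1.\tag{12}$$

Since $S(x)=1$ for $S\ni x$, it follows that $\kappa_x=1$. $\square$

### Preparations for Proposition 4.5

Let $W\subset\mathbb R^D$, $D\ge1$, be any finite spanning set on which some linear form equals one. Let $C$ be the cone it generates. We say that $W$ *has a product formula* if there are real exponents $c_S$ such that

$$\sum_{a\in W}m_a(u)\,a=u,\qquad m_a(u)=\prod_{S\ni a}S(u)^{c_S}\qquad(u\in\operatorname{int}C).\tag{13}$$

We record three consequences.

- Since $\log m_a(u)$ is linear in $a$, $m(u)$ is the unique Gibbs measure, relative to counting measure, with moments $u$. The functions $\log S(u)$ are linearly independent, so the exponents are unique.
- Replacing $u$ by $tu$ in $\sum_am_a(u)=W(u)$ shows that each $m_a$ has degree one. That is,
$$\sum_Sc_S\,S=W.\tag{14}$$
- The numbers $S(u)$ determine $u$, so the discernible sets separate worlds. Every world is therefore a vertex of the polytope $\operatorname{conv}W$, and (12) holds.

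Call a discernible set a *facet set* if its form vanishes on a facet of $C$.

**Lemma S1.** *Every facet of $C$ is defined by a facet set. Facet sets have $c_S=1$, and all other discernible sets have $c_S\le0$.*

*Proof.* Let the form $L\ge0$ define a facet, let $u_0$ lie in its relative interior, and let $v\in\operatorname{int}C$. Then

$$\varepsilon L(v)=\sum_aL(a)\,m_a(u_0+\varepsilon v).$$

A form $S$ vanishes at $u_0$ only if it is proportional to $L$. If there were no such $S$, the right side would have a positive limit. So there is one, and the right side is asymptotic to a positive multiple of $\varepsilon^{c_S}$. Thus $c_S=1$.

Conversely, suppose $c_S>0$. Take $z\in\mathbb C^D$ with $S(z)=0$ and $T(z)\ne0$ for all other discernible $T$. The complement of finitely many complex hyperplanes is connected. We may therefore continue (13) analytically within this complement, along a path that ends with a straight approach to $z$.

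The exponents are real, so $m_a\to0$ for $a\in S$, while the other $m_a$ converge. Hence $z$ lies in the complex span of $W\setminus S$. Such points $z$ are dense in the hyperplane $S=0$, so $S$ is a facet set. $\square$

The second part of the next lemma says that the doubt remaining near full knowledge is a model of the same kind.

**Lemma S2.** *Suppose $W$ has a product formula.*

1. *So does $W\cap G$, for every nonzero face $G$ of $C$.*
2. *Let $D\ge2$ and $x\in W$. The image $C_x$ of $C$ in $\mathbb R^D/\mathbb Rx$ is generated by a set that has a product formula. The forms and exponents in this formula are those of (13) with $x\notin S$.*

*Proof.* For Part 1, insert $u=u_0+\varepsilon v$ in (13), with $u_0$ in the relative interior of $G$ and $v\in\operatorname{int}C$. A nonnegative form that vanishes exactly on $G$ shows that $m_a\to0$ for $a\notin G$. For $a\in G$, every $S\ni a$ has $S(u_0)>0$. The limit is a product formula in the nonempty sets $S\cap G$, with exponents added when these sets coincide.

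For Part 2, let $\delta=\sum_{S\not\ni x}c_SS$. Then

$$m_a(x+\varepsilon v)=\varepsilon^{\delta(a)}m'_a(v)(1+o(1)),\qquad m'_a(v)=\prod_{S\ni a,\ S\not\ni x}S(v)^{c_S}.$$

By (12), $\delta(a)\ge1$ for $a\ne x$. Let $W'=\{a\in W:\delta(a)=1\}$. Reduce (13) modulo $x$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives

$$\sum_{a\in W'}m'_a(v)\,a\equiv v\pmod{\mathbb Rx}.$$

The images of the points of $W'$ are distinct and lie on the hyperplane $\delta=1$. By the last identity they generate $C_x$, and that identity is their product formula. $\square$

### Proof of Proposition 4.5

The logarithm of (9) is affine in $y$, so the uniform law belongs to the family. It remains to prove that a set $W$ with a product formula is a coin-toss set.

For a proper face $G$ of $C$, including $\{0\}$, let $R(G)$ be the space of linear relations among the facet sets whose forms vanish on $G$. Let $R'(G)$ be the sum of the spaces $R(G')$ over proper faces $G'\supsetneq G$. Put $r(G)=\max(-c_{W\setminus G},0)$, where the exponent of a set that is not discernible is zero.

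A *double partition* of $S$ is an identity of forms

$$S=\sum_{A\in\mathcal I^+}A=\sum_{A\in\mathcal I^-}A,$$

where the two *sides* $\mathcal I^\pm$ are families of facet sets. It defines a linear relation among facet sets. We prove the following statements together, by induction on $D$.

- **(A)** $W$ is a coin-toss set.
- **(B)** For every proper face $G$, the number $r(G)$ is an integer, and $R(G)$ is spanned by $R'(G)$ and $r(G)$ double partitions of $W\setminus G$.

Both are trivial for $D=1$. Let $D\ge2$.

If $G\ne\{0\}$, choose a world $x\in G$. The faces and facets of $C_x$ correspond to those of $C$ that contain $x$. By Lemma S2 the forms and exponents agree. So (B) for $G$ follows from the induction hypothesis for $C_x$.

It remains to prove (A), and (B) for $G=\{0\}$. Write $R=R(\{0\})$ and $R'=R'(\{0\})$.

**Case 1: $R\ne R'$.**

*The facet sets fall into two blocks.* Choose numbers $\beta_A$, indexed by the facet sets, so that $\beta$ is orthogonal to $R'$ but not to $R$. For each world $x$, orthogonality to $R'$ gives a vector $u_x$ with $A(u_x)=\beta_A$ for all $A\not\ni x$. By adding a multiple of $x$, we arrange that $W(u_x)=0$.

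If $xx'$ is an edge of $\operatorname{conv}W$, the facet forms vanishing on it have common kernel $\operatorname{span}(x,x')$. Hence $u_x-u_{x'}=\tau_{xx'}(x-x')$ for some number $\tau_{xx'}$.

A facet set $A$ is itself the vertex set of a face, namely the one on which $W-A$ vanishes. It is therefore connected by edges, and $A(u_x)$ is constant for $x\in A$. So there is $\tau_A$ with

$$A(u_x)=\beta_A+\tau_AA(x)\qquad(x\in W).$$

Moreover, $\tau_A=\tau_{xx'}$ whenever $A$ separates the ends of the edge $xx'$.

If all $\tau_A$ had a common value $\tau$, then $\beta_A=A(u_x-\tau x)$ for all $A$, and $\beta$ would be orthogonal to $R$. So we can divide the facet sets into two nonempty blocks, according to whether $\tau_A$ equals one chosen value. Each edge changes the coordinates $A(x)$ of only one block.

*The set $W$ is a product.* Identify a world with its binary vector $(A(x))_A$. Let $W_1$ and $W_2$ be the projections of $W$ on the two blocks. Each has at least two elements.

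Given $x_i\in W_i$, let $d_i$ be the Hamming distance to $x_i$ in block $i$, which is an affine function. At a world minimizing $d_1+d_2$, no edge decreases $d_1$ or $d_2$. That world therefore minimizes both, and equals $(x_1,x_2)$. Hence $W=W_1\times W_2$.

Each factor is affinely isomorphic to the vertex set of a proper face. By Lemma S2 and induction, it satisfies (A) and (B). Performing the two sequences of tosses one after the other proves (A).

*The relations.* The product formula of $W$ is $m=m^{(1)}m^{(2)}/W(u)$, where $m^{(i)}$ is that of $W_i$. Thus the facet sets of $W$ are those of the two factors, and

$$-c_W=-c_{W_1}-c_{W_2}+1,\qquad c_{W_i}\le0.$$

Each $W_i$ is a disjoint union of its facet sets. To see this, multiply (5) by $N$. The sets that occur in the numerator are $W_i$ and the heads and tails events of the coins. By Lemma S1, such a set is either a facet set or also occurs in a denominator. In the latter case it is the disjoint union of the heads and tails events of some coin, and induction on its size applies.

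These partitions of $W_1$ and $W_2$ give a double partition of $W$. Any relation in $R$ equates a function of $x_1$ with a function of $x_2$, so both are constant. After subtracting a multiple of this double partition, it is a sum of relations of the two factors.

The spaces $R'$ of the factors are contained in $R'$. By (B) for the factors, $R$ is therefore spanned by $R'$ and $-c_{W_1}-c_{W_2}+1=-c_W$ double partitions of $W$. This is (B).

**Case 2: $R=R'$.**

Collect the double partitions given by (B) for all proper faces $G\ne\{0\}$. Index them by $j$, with sets $S_j$ and sides $\mathcal I_j^\pm$. By downward induction on the faces, they span $R'=R$. Each $S\ne W$ with $c_S<0$ occurs $-c_S$ times among the $S_j$. Lemma S1 and (14) therefore give

$$\sum_AA-\sum_jS_j=(1-c_W)\,W,\qquad c_W\le0,\tag{15}$$

where $A$ runs over the facet sets.

*Diagrams are trees.* A *diagram* is a nonempty finite multigraph whose nodes are labeled by facet sets, with repetition allowed. A node labeled $A$ has one half-edge of type $(j,\pm)$ for each side $\mathcal I_j^\pm$ that contains $A$. All half-edges are paired into edges, and each edge joins a type $(j,+)$ to the type $(j,-)$.

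Let $z_A$ be the number of nodes labeled $A$. The pairing shows that $z$ is orthogonal to every chosen relation, and so to $R$. Thus $z_A=A(u)$ for a unique $u$, and $u\in C\setminus\{0\}$ because $z$ is nonnegative and nonzero. There are $S_j(u)$ edges of index $j$. By (15),

$$\#\text{nodes}-\#\text{edges}=(1-c_W)W(u)>0.$$

A connected multigraph with more nodes than edges is a tree, and the difference is then one. Hence every connected diagram is a tree and satisfies $(1-c_W)W(u)=1$.

Each world $x$ has a diagram, with one node for each $A\ni x$. Its components correspond to points of $C$ that sum to $x$. These points are positive multiples of $x$, since $x$ spans an extreme ray, and their node counts are integers. So there is just one component.

As $W(x)=1$, we obtain $c_W=0$, which proves (B). It also follows that every connected diagram has $z_A=A(u)\le W(u)=1$. Connected diagrams therefore have bounded size.

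*There is a last coin.* Suppose that at least one double partition was chosen. Call a side *terminal* if none of its members belongs to another side. We claim that a terminal side exists.

If not, we can build arbitrarily long paths. Start with any node that has a half-edge. To a free half-edge of type $(j,\pm)$, attach a new node whose label belongs to $\mathcal I_j^\mp$ and to some other side. Then continue from the half-edge of that other side.

Such a path can be completed to a connected diagram. Indeed, the diagram of a world in $S_j$ is a tree with an edge of index $j$. Cutting that edge gives two connected pieces, each with exactly one free half-edge, of types $(j,+)$ and $(j,-)$. We attach a copy of the appropriate piece to every free half-edge of the path. This contradicts the bound on the size, and proves the claim.

A terminal side has at least two members. Otherwise one facet form would be a sum of other facet forms, whereas facet forms span extreme rays of the dual cone. Let $A\ne B$ be two members. They are disjoint, since they belong to one partition.

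If no double partition was chosen, then $R=0$ and the facet sets partition $W$ by (15). In that case let $A\ne B$ be any two facet sets.

In both situations, the vector with entries $1$ at $A$, $-1$ at $B$ and $0$ elsewhere is orthogonal to $R$. So there is $e\in\mathbb R^D$ with $A(e)=1$ and $B(e)=-1$, on which all other facet forms vanish. Then $S_j(e)=0$ for all $j$, and $W(e)=0$ by (15).

*Removing the last coin.* If $x\in A$, then $W(x-e)=1$ and all facet coordinates of $x-e$ are $0$ or $1$. So $x-e$ lies in $\operatorname{conv}W$. The facet coordinates embed this polytope in a unit cube, so $x-e$ is a vertex, and hence a world in $B$. In the same way, $x+e\in A$ for $x\in B$. With $W_0=W\setminus A$, we obtain

$$W=\{x+te:x\in W_0,\ t\in\{0,1\},\ t\le B(x)\}.$$

The set $W_0$ consists of the worlds of a facet, and $e$ is not in its span. By Lemma S2 and induction, $W_0$ is a coin-toss set. The last display adds one coin, which is tossed when $B=1$. This proves (A). $\square$

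**Proof of Theorem 4.3.** Proposition 4.2 gives $4\Rightarrow3$, and Proposition 3.2 gives $3\Rightarrow1$. Under statement 3, both sides of (6) equal $Z(u+a+a')/Z(u)$, so $3\Rightarrow2$.

Assume statement 1. For each $y$, the analytic function $\mu\mapsto b_\mu(y)$ vanishes on a set of positive measure, and hence on all of $\mathcal M$. Then (7) gives (8).

Assume statement 2. With $h=1/N$ and $\bar u=(\mu,1)$, equation (6) reads

$$\partial_{a'}\Phi(\bar u+ha)-\partial_{a'}\Phi(\bar u)=\partial_a\Phi(\bar u+ha')-\partial_a\Phi(\bar u).$$

Comparing coefficients of $h^2$ gives (8) at $\bar u$, and homogeneity extends it to $\mathcal U$.

Finally, (8) implies statement 4 by Propositions 4.4 and 4.5. $\square$

## S3. Proofs of results from Section 5

**Proof of Theorem 5.1.** For Part 1, let $\mu_0$ be the average of a sample of size $k\ge1$. By Proposition 4.2, the first agent predicts $Q_{\mu_0}$ both with this sample and with no data.

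Let the second agent observe one outcome, with features $y$. We have $y\ne\mu_0$, because $y$ is a vertex. The two pooled predictions have the different means

$$\mu_0+\frac{y-\mu_0}{N_0+k+1}\qquad\text{and}\qquad\mu_0+\frac{y-\mu_0}{N_0+1}.$$

Both situations have positive probability, given their sample sizes. So aggregation fails, even almost surely.

For Part 2, $\mathcal E$ is null by Theorem 4.3. Choose $y\in\mathcal Y$ with $b_{\mu_0}(y)\ne0$. Fix nonnegative integers $k\ne k'$ and the feature sum $s$ of a data set of size $k$. With $\mu$ given by (2), define

$$F(N_0)=\log q_{\mu,N_0+k}(y)-\log q_{\mu,N_0+k'}(y).$$

This function is analytic on $(0,\infty)$. As $N_0\to\infty$ we have $\mu\to\mu_0$. Proposition 3.2 and the mean value theorem then give

$$N_0^2F(N_0)\to(k'-k)\,b_{\mu_0}(y)\ne0.$$

So $F$ has at most countably many zeros.

The principal reads $\mu$ from the prediction, by Proposition 3.1. She then looks for an integer $k'\ge0$ such that $q_{\mu,N_0+k'}(y)$ equals the reported density at $y$. If $F(N_0)\ne0$ for every $k'\ne k$, this identifies $k$, and (2) gives $s$.

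If $f$ takes countably many values, there are countably many triples $(k,k',s)$. The procedure then succeeds on all data sets, except for countably many values of $N_0$.

In general, apply Fubini's theorem to Lebesgue measure and $P_0^k$. For almost every $N_0$ and all $k$, the procedure fails only on a $P_0^k$-null set of data. The law of the data is absolutely continuous with respect to $P_0^k$, so the procedure succeeds almost surely.

The last assertion follows because the nonempty open set $\mathcal M\setminus\mathcal E$ contains a sample mean. $\square$

**Proof of Proposition 5.2.** Equal predictions have equal $\mu$, by Proposition 3.1. For each $\mu_1\in\mathcal K$, choose $y$ with $b_{\mu_1}(y)\ne0$. By Proposition 3.2, $\log q_{\mu,1/h}(y)$ is strictly monotone in $h$ for $\mu$ near $\mu_1$ and $h$ near zero. A finite cover of $\mathcal K$ gives $N_*$.

If $f$ is bounded, consider

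$$H(\mu,h)=\int b_\mu(f)\,q_{\mu,1/h}(f)\,dP_0.$$

Since $b_\mu$ is quadratic, both $\mu$ and $H$ can be computed from the first and second moments of the prediction. By Proposition 3.2, $\partial_hH$ is continuous, and

$$\partial_hH(\mu,0)=E_{\mathbf Q_\mu}\,b_\mu(f)^2>0\qquad(\mu\in\mathcal K).$$

Hence $H$ is strictly increasing in $h$ on some interval $[0,1/N_*]$, for all $\mu\in\mathcal K$. $\square$

## References

[1] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley.

[2] Bartlett, P., Grünwald, P., Harremoës, P., Hedayati, F. and Kotłowski, W. (2013). Horizon-independent optimal prediction with log-loss in exponential families. *COLT.*

[3] Charpentier, B., Borchert, O., Zügner, D., Geisler, S. and Günnemann, S. (2022). Natural posterior network: Deep Bayesian predictive uncertainty for exponential family distributions. *ICLR.*

[4] Coons, J. I. and Sullivant, S. (2021). Quasi-independence models with rational maximum likelihood estimator. *J. Symbolic Comput.* **104**.

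[5] Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**.

[6] Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7**, 269–281.

[7] Díaz-Pachón, D. A., Gallegos, H. R., Hössjer, O. and Rao, J. S. (2025). Statistical learning does not always entail knowledge. arXiv:2501.01963.

[8] Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* **27**.

[9] Fischer, K. G., Morris, W. and Shapiro, J. (1997). Affine semigroup rings that are complete intersections. *Proc. Amer. Math. Soc.* **125**.

[10] Frongillo, R. M., Chen, Y. and Kash, I. A. (2015). Elicitation for aggregation. *AAAI.* arXiv:1410.0375.

[11] Huh, J. (2014). Varieties with maximum likelihood degree one. *J. Algebr. Stat.* **5**.

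[12] Jürgens, M., Meinert, N., Bengs, V., Hüllermeier, E. and Waegeman, W. (2024). Is epistemic uncertainty faithfully represented by evidential deep learning methods? *ICML.* arXiv:2402.09056.

[13] Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* **83**.

[14] Nakajima, H. (1986). Affine torus embeddings which are complete intersections. *Tôhoku Math. J.* **38**.

[15] Shephard, G. C. (1963). Decomposable convex polyhedra. *Mathematika* **10**.

**Acknowledgement of techniques.** In the proof of Proposition 4.5, Case 1 uses the classical edge-deformation argument for Minkowski summands [15]. The search for a last coin in Case 2 is analogous to the decomposition of complete intersections in [9, 14].
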